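\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\pagestyle{headings}

\title{A Processor-Time Lower Bound for\\ Very Short Linked Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Very Short Linked Lists}
\institute{}
\maketitle

\begin{abstract}
We prove a lower bound for deterministic EREW PRAM algorithms on linked lists with $n$ nodes in total. Suppose that $p\le n$ processors rank, or only 3 color, every list of at most $l$ nodes in $T$ steps, whatever longer lists the input also contains. We show that $pT=\Omega(n\log l/\log^2(2+T/\log l))$, provided that $T\le c\log\log^* n$ for an absolute constant $c>0$. The same bound holds for finding the $l$-th successor of every node. Word size, memory and instruction set are unrestricted. Thus for $l$ up to a small power of $\log^* n$, time $O(\log l)$ requires $\Omega(n)$ processors and pointer jumping is optimal. In particular, neither task can be done in time $O(n/p+\log l)$, or even $O(n/p+\log^{O(1)}l)$, for all $l$. We leave open the case where the algorithm may assume that no list is longer than $l$.
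\end{abstract}

\section{Introduction}

To rank a linked list is to compute the position of each of its nodes. Pointer jumping does this in logarithmic time, but it keeps every node busy in every round. Linked list contraction avoids the waste. It colors the nodes, uses the colors to pair off neighbors, and continues on a shorter list. The aim is optimal speedup, that is, a processor-time product linear in the number of nodes.

We work on the deterministic EREW (Exclusive Read Exclusive Write) PRAM. Its $p$ processors run synchronously on a shared memory, and no cell is read or written by two of them at once. We allow unbounded words, unbounded memory, precomputed tables and arbitrary local computation, including arbitrary computation on addresses.

Wyllie \cite{Wyllie} introduced pointer jumping and conjectured that ranking a list of $n$ nodes in $O(\log n)$ time requires $\Omega(n)$ processors (see \cite{CV1}). The conjecture is false: Cole and Vishkin \cite{CV2} and Anderson and Miller \cite{AM} obtained time $O(n/p+\log n)$. Han \cite{Han} considered many lists of at most $l$ nodes each, where pointer jumping takes $O(n\log l/p+\log l)$ time, and set the goal of $O(n/p+\log l)$. He reported this bound when $l$ is at least a fixed iterated logarithm of $n$. Shorter lists were left open.

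We show that for very short lists Wyllie's intuition is right. For $2\le l<n$ consider two tasks, each defined on every set of lists with $n$ nodes in total.
\begin{enumerate}
\item[(A)] Properly 3 color every list that has at most $l$ nodes. Nothing is asked of longer lists.
\item[(B)] Find the $l$-th successor of every node, or report that it has none.
\end{enumerate}
Ranking the lists of at most $l$ nodes solves (A). Pointer jumping ranks them, and also solves (B), in $O(\log l)$ time with $n$ processors. We prove that for either task, if $p\le n$ and $T\le c\log\log^*n$, then
\[
pT=\Omega\left(\frac{n\log l}{\log^2(2+T/\log l)}\right).
\]
This is tight for $T=O(\log l)$. It also shows that a time bound $O(n/p+\tau(l))$ valid for all $n$, $p$ and $l$ must have $\tau(l)\ge 2^{\Omega(\sqrt{\log l})}$.

The result has two limits. First, it concerns only very small $T$, and hence very small $l$. Second, in (A) the short lists must be finished on time even when longer lists are present. Pointer jumping has this property, as does any scheme that runs a prescribed number of general contraction rounds and then jumps. Han's question also allows algorithms that rely on the absence of long lists, and we do not rule those out.

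The closest earlier result is the $\Omega(\log\log^*n)$ time bound of Fich and Ramachandran \cite{FR} for coloring linked lists, a PRAM counterpart of Linial's bound \cite{Linial}. It does not depend on the number of processors. We know of no earlier superlinear bound on the number of processor steps needed for fast list ranking on an unrestricted EREW PRAM.

We borrow several ideas. Frederickson and Lynch \cite{FL} used Ramsey's theorem to force $\Omega(n\log n)$ messages on a ring, where processors cannot move to the work. Our game follows the determinacy method of Marks \cite{Marks}, which Brandt et al.\ \cite{BCG} brought to distributed computing. G\"o\"os et al.\ \cite{GHL} used random addresses to make remote probes useless. Our accounting uses the graph foldings of Stallings \cite{Stallings}.

\section{Preliminary}

Logarithms have base 2. An \emph{input} is a set of arcs on the nodes $1,\dots,n$ that forms disjoint directed paths, the lists. Every subset of an input is an input. The \emph{input cell} of a node initially holds its predecessor and successor, either of which may be nil. All other cells, including an \emph{output cell} for each node, have initial contents independent of the input. In (A) the color may be any fixed $\{0,1,2\}$-valued function of the output word. Ranking is then a special case, by taking parities.

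Fix an algorithm for (A) or (B) with $p\le n$ processors and $T$ steps. After doubling $T$ we may assume that in each step a processor \emph{accesses} (reads or writes) at most one cell, and that no two processors access the same cell. For each node we add an \emph{observer}, an extra processor that idles for $T$ steps and reads the node's output cell in step $T+1$. The \emph{history} of a processor is the sequence of values it has read.

The plan is as follows. Ramsey's theorem gives a list whose nodes the algorithm treats alike, and such a list needs many operations per node. This alone proves nothing, since the other lists may be easy and their processors may come to help. We need a list that is both symmetric and starved of processors. Sections 3.1 and 3.2 turn the PRAM into a local process on a tree. Section 3.3 measures the resources that a node receives, and Section 3.4 builds the list.

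Our first lemma uses the degree method of \cite{DKR}. It also uses the theorem of Nisan and Szegedy \cite{NS}: for a Boolean function of real degree at most $q$, at any point there are at most $2q^2$ disjoint sets of variables each of which changes the value when flipped. Put $q=2^{T+2}$.

\begin{lemma}\label{kernel}
Let $\varphi(M)$ be the history of a fixed processor on input $M$, or the identity of the processor (possibly none) that accesses a fixed cell in a fixed step.
\begin{enumerate}
\item[(a)] If no proper subset of an input $S$ has the value $\varphi(S)$, then $|S|\le q$.
\item[(b)] For every input $S$ there is a set of at most $4q^3+2|S|$ nodes that is touched by $S'\setminus S$ for every input $S'\supseteq S$ with $\varphi(S')\ne\varphi(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix any input and regard the presence of each of its arcs as a Boolean variable. After step $t$, the indicator of each history and of each cell content has degree at most $2^{t+1}$. This holds for $t=0$. A read multiplies two old indicators. By exclusive writing, the indicator that a cell receives a given value, or any value, is a sum of old indicators. The indicator that it holds $v$ is $[\text{receives }v]+(1-[\text{receives a value}])[\text{held }v]$. This completes the induction, so the indicator of each value of $\varphi$ has degree at most $q$.

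A function on a cube that differs from a constant at just one point has full degree. This gives (a).

For (b), call a set $B$ of arcs a \emph{block} if it shares no node with $S$, the set $S\cup B$ is an input, and $B$ is minimal with $\varphi(S\cup B)\ne\varphi(S)$. Again $|B|\le q$. Take a maximal collection of node-disjoint blocks. Together with $S$ they form an input, so there are at most $2q^2$ of them. The nodes touched by $S$ or by these blocks form the required set, since otherwise $S'\setminus S$ would contain one more block. \qed
\end{proof}

In task (B), part (a) applied to an observer gives $l\le q$. We will have $q\le n/2$, and then for both tasks
\begin{equation}\label{trivial}
pT\ge n/4.
\end{equation}
Indeed, for (A), pair the nodes whose output cells have equal initial colors into lists of two nodes. Each pair needs a write. For (B), the answers on the empty input and on a single list of $n$ nodes differ in $n-l$ cells.

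We will declare some nodes \emph{usable} and consider only inputs in which all other nodes are isolated. The \emph{record} of a processor consists of its own name and one entry for each step so far.
\begin{itemize}
\item If it reads a cell that has been written, the entry is the record that the last writer had just before writing.
\item If it reads the unwritten input cell of a usable node $x$, the entry is $x$ with its predecessor and successor. We say that the record \emph{contains} the arcs at $x$.
\item Otherwise the entry is blank.
\end{itemize}
After $t$ steps a record has fewer than $2^t$ entries, counting nested ones. Its \emph{names} are all the processors and nodes that occur in it. A blank read returns the initial content of the cell on the empty input. So a record determines the history, and hence the next access, without reference to the input or to the set of usable nodes.

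\section{The Lower Bound}

\subsection{Localization}

A processor may compute any address it likes. We show that on suitable inputs two processors can meet at a cell only if their records are close in a fixed graph.

\begin{lemma}\label{local}
There are an absolute constant $C$ and a number $b=2^{O(T)}$, depending only on $T$, such that the following holds whenever $\log^*n\ge\log^*(T+N+g)+C$. There are a graph $F$ on the nodes and processors, in which each node is adjacent to its observer, and at least $n/2$ usable nodes, divided into at most $\lceil n/N\rceil$ \emph{families}, with two properties. Let $G$ be $F$ with an added vertex for each family, adjacent to its members. Call an input \emph{admissible} if each arc joins two members of one family.
\begin{enumerate}
\item[(a)] No cycle of $G$ of length at most $g$ contains a family vertex.
\item[(b)] If two accesses on an admissible input are to the same cell, then the two records just before these accesses have names at $F$-distance at most $b$. If an access is to the input cell of a usable node $x$, then the record just before it has a name at $F$-distance at most $b$ from $x$.
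\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The graph $F$.} For a cell $z$ we form a set $K(z)$. For each step, it includes the processor that accesses $z$ in that step on the empty input, if any, and the set that Lemma~\ref{kernel}(b) gives for this cell and step with $S=\emptyset$. If $z$ is the input cell of $x$, it also includes $x$. Then $|K(z)|\le\kappa$ for some $\kappa=2^{O(T)}$, and
\begin{equation}\label{touch}
\text{if $u$ accesses $z$ on input $M$, then $u\in K(z)$ or $M$ touches $K(z)$.}
\end{equation}

Call an input $S$ a \emph{cause} of $z$ if $z$ is accessed on $S$ but on no proper subset. Put $f=\lceil n/N\rceil$ and $\omega(z)=\sum f^{-|S|}$, summed over the causes of $z$. If $u$ accesses $z$ on a cause $S$, then no proper subset of $S$ gives $u$ the same history. By Lemma~\ref{kernel}, $|S|\le q$, and $S$ can be built one arc at a time so that each new arc touches one of at most $6q^3$ nodes determined by $u$ and the previous arcs. So $u$ has at most $(12q^3n)^j$ such sets of size $j$, and each serves at most $T+1$ cells. There are at most $2n$ processors. Hence
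\[
\sum_z\omega(z)\le Wn,\qquad\text{where } W=2(T+1)\sum_{j=0}^{q}(12q^3N)^j .
\]

Call $z$ \emph{heavy} if it is an input cell or $\omega(z)\ge1/(10W)$, and \emph{light} otherwise. There are at most $(10W^2+1)n$ heavy cells. Discard each node that lies in $K(z)$ for more than $10\kappa(10W^2+1)$ heavy cells $z$. This discards at most $n/10$ nodes. Form $F$ by making the remaining members of $K(z)$ a clique for each heavy $z$, and joining each node to its observer. A processor lies in at most $T+1$ sets $K(z)$. So the degree of $F$ has a bound $\Delta$ that depends only on $T$ and $N$.

\emph{The families.} Put
\[
r_1=1,\quad r_{t+1}=3r_t+5,\quad r=3r_{T+1}+7,\quad b=2(T+1)r,\quad \sigma=2^{T+2}(b+4).
\]
Let every node choose one of $f$ families independently and uniformly, and let $G_0$ be $F$ with the resulting family vertices. We discard further nodes for three reasons. A discarded node leaves its family but remains a vertex of $F$.

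\begin{enumerate}
\item[(i)] Suppose a light cell has two node-disjoint causes whose arcs all lie within families. They are nonempty because $\omega(z)<1$, and we discard a node touched by one of them. By independence the expected number of such pairs is at most $\sum_{z\text{ light}}\omega(z)^2\le n/10$.

\item[(ii)] For each cycle of length at most $g$ through a family vertex, we discard a node next to that vertex on the cycle. A cycle with $j$ family vertices splits into $j$ disjoint paths of $F$, each with two distinct end nodes. So the expected number of these cycles is at most $\sum_{j=1}^{g}(ng\Delta^g)^jf^{-j}\le g(Ng\Delta^g)^g$.

\item[(iii)] A \emph{coincidence} consists of three things: a subtree of $G_0$ with at most $\sigma$ vertices, rooted at a processor; a possible record with all its names in the subtree, whose next access is to a cell $z$; and a node $y'$ outside the subtree, within $F$-distance $r$ of $K(z)$, whose family vertex is in the subtree. For each coincidence we discard $y'$.

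Growing the subtree one vertex at a time shows that the expected number of subtrees is at most $2n\sigma(\sigma(\Delta+N+1))^\sigma$. For each there are $(\sigma+1)^{O(2^T)}$ records, and then at most $\kappa(\Delta+1)^r$ choices of $y'$. The family of $y'$ is independent of the presence of the subtree, and lies in it with probability at most $\sigma N/n$. So the factor $n$ cancels.
\end{enumerate}

The expectations in (ii) and (iii) are at most doubly exponential in $T+N+g$. For a suitable $C$ their sum is below $n/10$. Fix a choice that discards at most $n/2$ nodes in all, and call the rest usable. Now (a) holds. From here on all inputs are admissible.

\emph{Closeness in $G$.} We show by induction that the history of a processor $u$ before step $t$ is determined by the arcs at the nodes within $G$-distance $r_t$ of $u$. Assume this up to $t$, and let $u$ access $z$ in a step at most $t$. It does so also on the input consisting of those arcs alone. By (\ref{touch}), some $y\in K(z)$, either $u$ itself or a usable node, is within distance $r_t+2$ of $u$. Some admissible cause of $z$ also lies within this distance.

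Let $v$ also access $z$ in a step at most $t$, on any admissible input. Then $v$ is within distance $2r_t+5$ of $u$. For heavy $z$ this follows from the clique on $K(z)$. For light $z$ it follows because the two causes share a node, by (i). If $z$ is the input cell of a usable node $x$, the clique also puts $x$ within distance $r_t+3$ of $u$. Thus the initial content of $z$ and all writes to it before step $t$ are determined by the arcs at nodes within distance $3r_t+5$ of $u$. This completes the induction.

In particular, for any two accesses to $z$ some $y\in K(z)$ is within $G$-distance $r$ of both processors. For an access to the input cell of a usable node $x$, the node $x\in K(z)$ is within distance $r$ of the processor.

\emph{Closeness in $F$.} We claim that if $u$ accesses $z$ in step $t$, and $y\in K(z)$ is within $G$-distance $r$ of $u$, then $y$ is within $F$-distance $tr$ of a name in the record of $u$ before that step. By the last paragraph this proves (b), with $2tr$ in place of $b$ for accesses up to step $t$.

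We use induction on $t$. By (b) for earlier steps, the names in the record lie in a connected subgraph $\Gamma$ of $G$ made of paths between names. Each is a path of $F$ of length at most $2(t-1)r$, or a path of length two through a family vertex.

Take a shortest path of $G$ from $u$ to $y$. If it has no family vertex we are done. Otherwise let $y'$ be the node after its last family vertex, so that $y'$ is within $F$-distance $r$ of $y$. If $y'\notin\Gamma$, then $\Gamma$ and the part of the path before $y'$ have at most $\sigma$ vertices and give a coincidence. This is impossible because $y'$ is usable. So $y'\in\Gamma$. Then $y'$ is within $F$-distance $(t-1)r$ of a name, and the claim follows. \qed
\end{proof}

\subsection{Trees of Copies}

Put $d_0=0$, $d_t=3d_{t-1}+b+1$, and
\[
d=d_{T+1},\qquad \rho=4(T+2)d,\qquad m=8(T+2)^2d,\qquad g=8m .
\]
All of these are $2^{O(T)}$, and $d\ge q$. We apply Lemma~\ref{local} with this $g$ and with an $N$ to be fixed in Section 3.4.

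A \emph{world} is a finite tree whose vertices are copies of $F$. Each edge of the tree is an arc from a usable node of one copy to a usable node of the other. We require that the arcs form lists, and that the nodes of each list are copies of distinct members of one family. \emph{Distance} in a world counts both edges of $F$ and arcs, while \emph{tree distance} counts only arcs. \emph{Projection} forgets which copy a vertex belongs to.

We run the algorithm in a world as follows. Every copy has all the processors, and names in records refer to vertices of particular copies. The projection of a record determines the next access. A write to $z$ is \emph{visible} to a later read of $z$ if the two records just before the accesses have names in a common copy at $F$-distance at most $b$. A read returns the latest visible write. Suppose there is none. If $z$ is the input cell of a usable node $x$, and a copy of $x$ is within $F$-distance $b$ of a name in the record, then the read returns the neighbors of that copy of $x$. Otherwise its entry is blank.

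\begin{lemma}\label{transfer}
These rules are unambiguous. Let $o$ be a vertex of a world. The arcs in the ball of radius $2m$ around $o$ project to an admissible input $M$, and projection is injective on this ball. For every processor within distance $m$ of $o$, its records project to its records in the real execution on $M$.
\end{lemma}

\begin{proof}
Replace each list of the world by a star whose center projects to the family vertex. Projection to $G$ is injective on each copy and on the neighbors of each vertex. Take a closest pair of distinct vertices with the same projection. A shortest path between them projects to a cycle through a family vertex, so it is longer than $g$. The stars at most double distances. Hence projection is injective on the ball. It follows that $M$ is admissible, and that the edges at each interior vertex of the ball correspond exactly to the edges of $F\cup M$ at its projection.

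After step $t$ all names in a record are within distance $d_t$ of the processor. In the world this follows from the rules, and in $F\cup M$ it follows from Lemma~\ref{local}(b). Likewise a visible writer in the world, and any earlier writer of the cell in the real execution, is within distance $d$ of the reader.

We show by induction on $t$, for all $o$ at once, that the records after step $t$ agree for processors within distance $2m-2(t+1)d$ of $o$. Consider a read by such a processor. By induction each visible write projects to a real write. Conversely, each earlier real write to the cell is the projection of a write in the world. That write is visible, because the path of $F$ given by Lemma~\ref{local}(b) lifts into the ball. So the visible writes correspond exactly to the real ones, and at most one occurs in each step. In the same way, for the input cell of a usable node $x$ there is exactly one eligible copy of $x$, and it has the right neighbors. Finally, $2(T+2)d\le m$. \qed
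\end{proof}

The \emph{hull} of a record is the set of copies that contain its names. A read either joins two hulls with a common copy or adds the neighbors of a node. So a hull is a subtree, and the record contains all arcs of this subtree.

Each read with a nonblank entry has a \emph{route}. This is the path of the tree from the reader's copy to the copy of the writer, or of the node whose input cell is read. It has at most $d$ arcs. A \emph{chain} from a processor consists of one of its routes, then a route of the writer at the far end, and so on, with strictly decreasing steps, followed by at most one extra arc. A chain may be empty. We need three facts.

\begin{enumerate}
\item[(R1)] Every copy in the hull of a record after step $t$ is reached from its processor by a chain that lies in the hull and has steps at most $t$. This follows by induction on $t$.

\item[(R2)] A route of step $t$ is covered by at most two chains with steps less than $t$, one from the reader and one from the writer. Indeed, their hulls have a common copy, and we apply (R1) to both. For a read of an unwritten input cell, the far end is already in the reader's hull.

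\item[(R3)] At most $(T+1)2^{T+2}$ routes use any one arc. To see this, note that the reader's record then contains the arc. In a real execution, say that a processor holds the arc if its record contains it, and a cell holds it if reading the cell would make a processor hold it. Initially there are two holders, and by exclusive access their number at most doubles in a step. Lemma~\ref{transfer} carries this bound to the world.
\end{enumerate}

\subsection{The Load of a Node}

One route may run along many lists, so we cannot simply charge a read to every list it helps. We count instead the places where routes branch. Put
\[
\beta=1+8(T+2)/\log l,
\]
and let $D$ be the least power of two with $D\ge\beta\log(3\beta)$. For integers $0\le k\le\log D$ and $0\le i<T/2^k$, the steps $t\le T$ with $i2^k<t\le(i+2)2^k$ form a \emph{window} of scale $k$. Each step lies in at most $2(1+\log D)$ windows.

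For each window $I$ we build a graph $X_I$ lying over the tree. For every route with step in $I$ take a separate path that maps onto the route, and glue together those path ends that stand for the same processor. A route of length zero simply identifies its two ends. Call a vertex \emph{terminal} if it contains a path end.

Now \emph{fold} $X_I$ for $2Td$ rounds. In an odd round, identify edges that lie over the same arc and have the same tail at the start of the round, and identify their heads. In an even round do the same with heads and tails exchanged. A node $x$ of a copy $c$ is \emph{marked} by $I$ if some vertex over $c$ in the folded graph has edges over both the arc entering $x$ and the arc leaving $x$, and is terminal or has degree at least three.

We also define a flow on the tree. Each route of $I$ sends three units from the reader's copy to its far end. When a round reduces the number of edges over an arc by $\delta$, it sends $\delta$ units along that arc, forward in odd rounds and backward in even rounds. The \emph{load} of node $x$ in copy $c$ is the number of windows that mark it, plus the net flow of all windows out of $c$ along the arcs at $x$. A load may be negative.

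\begin{lemma}\label{fold}
\begin{enumerate}
\item[(a)] Two vertices of $X_I$ over the same copy that are joined by a walk of at most $Td$ edges are identified by the folding.
\item[(b)] In every copy the sum of the loads is at most $12pT(1+\log D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The image of the walk is a closed walk in a tree. If it is nonempty, it traverses some arc and returns at once. Within two rounds the two corresponding edges are identified, and the walk can be shortened by two.

(b) Fix a window $I$ and a copy $c$. Let $\theta_1$ routes of $I$ start in $c$ and $\theta_2$ end there, and put $\theta=\theta_1+\theta_2$. Observers are idle during $I$, so $\theta_1\le p|I|$. The routes send a net flow of $3\theta_1-3\theta_2$ out of $c$.

Let $E$ be the sum of $\deg(v)-2$ over the vertices $v$ over $c$. Initially $E\le\theta$. Suppose an odd round removes $\delta$ edges over an arc. At the tail copy this lowers $E$ by $\delta$. At the head copy it lowers the degree sum by $\delta$ and the number of vertices by at most $\delta$, so it raises $E$ by at most $\delta$. Even rounds are symmetric. So at the end $E\le\theta-\Phi$, where $\Phi$ is the net flow that the folding sends out of $c$.

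A vertex $v$ marks at most $\lfloor\deg(v)/2\rfloor$ nodes. A nonterminal vertex has edges over two different arcs, so its degree is at least two, and it marks at most $\deg(v)-2$ nodes. There are at most $\theta$ terminal vertices over $c$. Hence $I$ marks at most $E+2\theta\le3\theta-\Phi$ nodes of $c$. Adding the net flow $\Phi+3\theta_1-3\theta_2$ gives at most $6\theta_1\le6p|I|$. Now sum over the windows. \qed
\end{proof}

A record after step $t$ is determined by the world within tree distance $td$, and a folding round involves only adjacent copies. So the records in $c$, the routes through $c$, and the marks, flows and loads at $c$ are all determined by the world within tree distance $\rho$ of $c$.

\subsection{A Symmetric List with Small Load}

For each usable node $x$ two players, List and Array, build a world around a copy $c$. In round $i=1,\dots,\rho$ they attach arcs between the copies at depth $i-1$ and new copies at depth $i$, in any way that keeps the result a world. In each round List moves first, in the at most two branches that meet $c$ at $x$. Array then moves in all other branches. List wants the final load of $x$ in $c$ to be large, and Array wants it to be small.

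This is a finite game of perfect information, so it has a value $v(x)$ that either player can guarantee with a deterministic strategy. List may leave $x$ isolated, so $v(x)\ge0$. Put
\[
V=48pT(1+\log D)/n,
\]
and call $x$ \emph{good} if $v(x)\le V$.

\begin{lemma}\label{good}
Some family has at least $N/8$ good nodes.
\end{lemma}

\begin{proof}
Play List's optimal strategies at all usable nodes of one copy at once. In the game for $x$, the moves of the other strategies serve as Array's moves. This is well defined because List's move in round $i$ depends only on earlier rounds. By Lemma~\ref{fold}(b), $\sum_xv(x)\le Vn/4$. So at most $n/4$ usable nodes are not good, and at least $n/4$ are good. There are at most $2n/N$ families. \qed
\end{proof}

Given distinct good nodes $x_j$ of one family, indexed by consecutive integers, we build a world as follows. Place $x_j$ in a copy $c_j$ and join these nodes in order into a list $L$. At every $c_j$ play a fixed optimal strategy of Array for $x_j$. The arcs of $L$ and the moves made at the other copies serve as List's moves. Round $i$ at $c_j$ needs only the rounds up to $i-|j-j'|$ at $c_{j'}$, so this too is well defined.

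In this world every $x_j$ has load at most $V$. Also, the part of the world within tree distance $\rho$ of $c_j$ is determined by $x_{j-\rho},\dots,x_{j+\rho}$. We call $c_j$, together with the branches attached there by Array, \emph{side} $j$. The \emph{type} of position $j$ consists of:
\begin{itemize}
\item for each $1\le t\le T+1$, the largest number $s_t$ of arcs of $L$ on a route of step $t$ that starts in side $j$ (zero if there is no such route);
\item the set of windows that mark $x_j$;
\item the total net flow on the arc leaving $x_j$;
\item in task (A), the color read by the observer of $x_j$ in $c_j$.
\end{itemize}
The type is a function of $x_{j-\rho},\dots,x_{j+\rho}$. By (R3) the flow on an arc has absolute value $2^{O(T)}$. Hence there are $2^{O(T^2)}$ types, whatever $N$ is.

We use the bound of Erd\H{o}s and Rado \cite{ER}: for all $h,k,k'$ there is an $N'$ with $\log^*N'=O(h+\log^*(k+k'))$ such that every $k$-coloring of the $h$-subsets of an $N'$-set is constant on the $h$-subsets of some $k'$-set. Apply it with $h=2\rho+1$ and $k'=2m+1$, coloring each increasing tuple of good nodes by the type of its middle position, and set $N=8N'$. Then $\log^*N=2^{O(T)}$. So the hypothesis of Lemma~\ref{local}, and also $q\le n/2$, hold when $T\le c\log\log^*n$ for a small absolute constant $c$.

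We obtain a world $\mathcal W$ with a list $L=(x_{-m},\dots,x_m)$ in which all positions $|j|\le m-\rho$ have the same type. From now on $s_t$ refers to this type. Put $s_0=1$ and $R=\max_{0\le t\le T+1}s_t$, so that $R\le d$. The flows on the two arcs at $x_0$ cancel, and therefore
\begin{equation}\label{few}
\text{at most $V$ windows mark $x_0$.}
\end{equation}

\subsection{The Tradeoff}

We first show that a correct algorithm must reach far along $L$.

\begin{lemma}\label{reach}
$l\le8(T+2)^2R$.
\end{lemma}

\begin{proof}
Put $Z=2(T+2)R$ and $a=2Z(T+1)+2$. Then $a+2d\le m-\rho$. By (R1), if a hull in $\mathcal W$ meets a side with $|j|\le a$, then the indices of the sides it meets differ by at most $Z$.

Delete all sides with $|j|>a$ to get a world $\mathcal W'$. Call a record \emph{changed} if its processor was deleted or if it differs between the two worlds. We claim that the hull of a changed record after step $t$, in either world, lies in the sides with $|j|\ge a-2Zt$. This holds for $t=0$.

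Let a processor's record after step $t$ be changed. If its previous record was changed, the old hull lies in the region allowed at step $t-1$. Otherwise its read differs between the worlds. Then either a write with a changed record is visible to it in one of the worlds, or it reads the input cell of $x_{-a}$ or $x_a$ on $L$. In both cases its old hull, which is a hull in $\mathcal W$, meets that region. So it extends at most $Z$ sides beyond the region. The read adds adjacent copies, or an earlier hull that meets the old one. Such a hull either lies in the region or is a hull in $\mathcal W$. This costs at most $Z$ more sides and proves the claim.

Hence the observers of $x_0$ and $x_1$ read the same values in both worlds. Suppose that $l\ge2a+1$, and apply Lemma~\ref{transfer} at $x_0$. In task (A), the world $\mathcal W'$ gives a real input in which $x_0$ and $x_1$ are neighbors on a list of $2a+1$ nodes. They get the same color, since they have the same type in $\mathcal W$. In task (B) we have $l\le q\le m$. The two worlds give real inputs on which the correct answers at $x_0$ are $x_l$ and nil, yet the outputs are equal. Both cases contradict correctness. So $l\le2a\le8(T+2)^2R$. \qed
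\end{proof}

Next we show that reaching far produces many marks.

\begin{lemma}\label{marks}
$4V+2\ge\log l/(8\log(3\beta))$.
\end{lemma}

\begin{proof}
Let $A_t=\max_{0\le i\le t}s_i2^{-i/\beta}$. Since $2^{1/\beta}-1\ge(\ln2)/\beta$, for $t'<t$ we have
\begin{equation}\label{sum}
2\sum_{i=0}^{t'}s_i\le3\beta A_{t'}2^{t/\beta}.
\end{equation}
Consider a route of step $t$ from side 0. Any route that shares an arc of $L$ with it starts in a side with $|j|\le2d$, where the common type applies. So (R2) gives $s_t\le2\sum_{i<t}s_i$, with $s_0$ counting the extra arcs. Thus $A_t\le3\beta A_{t-1}$.

Put $t_0=0$, and let $t_{i+1}$ be the first step $t\le T$ with $A_t>3\beta A_{t_i}$, as long as one exists. Let $t_J$ be the last step so defined. Then $A_{t_{i+1}}\le(3\beta)^2A_{t_i}$ and $A_{T+1}\le(3\beta)^{2J+2}$. As $2^{(T+1)/\beta}\le l^{1/8}$, we get $R\le(3\beta)^{2J+2}l^{1/8}$. Also
\[
8(T+2)^2\le(3\beta)^2(\log^2l)/72\le(3\beta)^2l^{3/8}.
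\]
Lemma~\ref{reach} now gives $l^{1/2}\le(3\beta)^{2J+4}$, that is,
\begin{equation}\label{many}
J+2\ge\frac{\log l}{4\log(3\beta)} .
\end{equation}

We claim that every window $I$ containing an interval $(t_i,t_{i+1}]$ marks $x_0$. Put $t=t_{i+1}$. Then $s_t=A_t2^{t/\beta}>3\beta A_{t_i}2^{t/\beta}$, and $s_t$ exceeds every earlier $s_{t'}$. Take a route $\lambda$ of step $t$ from side 0 with $s_t$ arcs of $L$, and cover it by chains as in (R2). By (\ref{sum}), the extra arcs and the routes of steps at most $t_i$ cannot cover all these $s_t$ arcs. So one of the chains has a route $\lambda'$, of a step later than $t_i$, that shares an arc of $L$ with $\lambda$.

The route $\lambda'$ has fewer than $s_t$ arcs of $L$. So there is a node $x_j$, with $|j|\le d$, at which $\lambda$ uses both arcs and $\lambda'$ uses exactly one. Steps decrease along a chain, so $\lambda$, $\lambda'$ and the routes of the chain between them all belong to $I$. Their paths in $X_I$ contain a walk of at most $Td$ edges between the vertices of $\lambda$ and $\lambda'$ over $c_j$. By Lemma~\ref{fold}(a) these two vertices are identified. Either $\lambda'$ has an end at $c_j$, and the merged vertex is terminal, or $\lambda'$ uses an arc outside $L$ there, and the merged vertex has degree at least three. So $I$ marks $x_j$. It also marks $x_0$, which has the same type.

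At most $T/D\le\log l/(8\log(3\beta))$ of the $J$ intervals are longer than $D$. Assign each of the others to a window of scale $k$ that contains it, where $2^k$ is the least power of two not below its length. The intervals are disjoint, so each window receives at most four. The lemma follows from (\ref{few}) and (\ref{many}). \qed
\end{proof}

By (\ref{trivial}), $V\ge12$. So Lemma~\ref{marks} gives $V=\Omega(\log l/\log(3\beta))$. Both $\log(3\beta)$ and $1+\log D$ are $O(\log(2+T/\log l))$. Substituting the definition of $V$, and undoing the doubling of $T$, we have proved the following.\\

\noindent
{\bf Main Theorem:} There is a constant $c>0$ with the following property. Let $2\le l<n$, $p\le n$ and $1\le T\le c\log\log^*n$. Suppose that a deterministic EREW PRAM with $p$ processors performs one of these tasks in $T$ steps on every set of linked lists with $n$ nodes in total: ranking the lists of at most $l$ nodes, 3 coloring those lists, or finding the $l$-th successor of every node. Then
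\[
pT\ge\frac{c\,n\log l}{\log^2(2+T/\log l)} .\qquad\square
\]

When $T=O(\log l)$ the denominator is a constant, and pointer jumping meets the bound.\\

\noindent
{\bf Corollary 1:} For every constant $C$ there is an $\varepsilon>0$ such that, for $2\le l\le(\log^*n)^\varepsilon$, each of these tasks needs $\Omega(n)$ processors to be done in $C\log l$ steps on the deterministic EREW PRAM. $\square$\\

Suppose that a task can be done in time $O(n/p+\tau(l))$, where $\tau\ge1$. Fix $l$, let $n$ be large and take $p=\lceil n/\tau(l)\rceil$. Then $T=O(\tau(l))$ and $pT=O(n)$, so the Main Theorem gives $\log l=O(\log^2(2+\tau(l)))$.

Suppose instead that the time is $O(h(n)n/p+\log l)$, where $h\ge1$. Take $l=\lfloor(\log^*n)^\varepsilon\rfloor$ for a small $\varepsilon$. If $h(n)<\log l$, then $p=\lceil h(n)n/\log l\rceil$ processors give time $O(\log l)$, and Corollary 1 gives $h(n)=\Omega(\log l)$.\\

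\noindent
{\bf Corollary 2:} Consider deterministic EREW PRAM time bounds for one of these tasks that hold for all $n$, $p$ and $l$. A bound $O(n/p+\tau(l))$ requires $\tau(l)\ge2^{\Omega(\sqrt{\log l})}$. A bound $O(h(n)n/p+\log l)$ requires $h(n)=\Omega(\log\log^*n)$. $\square$

\section{Conclusion}

We have shown that a deterministic EREW PRAM cannot rank very short lists in logarithmic time with optimal speedup if longer lists may be present. In this setting no contraction or load balancing scheme improves on pointer jumping. Our adversary uses lists longer than the algorithm can inspect. It remains open whether the bound holds when all lists are promised to be short, and whether it holds with concurrent reading or writing.

\begin{thebibliography}{99}

\bibitem{AM} R. J. Anderson, G. L. Miller. Deterministic parallel list ranking. \emph{Algorithmica} 6, 859--868 (1991).

\bibitem{BCG} S. Brandt, Y.-J. Chang, J. Greb\'{\i}k, C. Grunau, V. Rozho\v{n}, Z. Vidny\'anszky. Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. \emph{Proc. ITCS} (2022).

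\bibitem{CV1} R. Cole, U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control} 70, 32--53 (1986).

\bibitem{CV2} R. Cole, U. Vishkin. Approximate parallel scheduling. Part I. \emph{SIAM J. Comput.} 17, 128--142 (1988).

\bibitem{DKR} M. Dietzfelbinger, M. Kuty{\l}owski, R. Reischuk. Exact lower time bounds for computing Boolean functions on CREW PRAMs. \emph{J. Comput. Syst. Sci.} 48, 231--254 (1994).

\bibitem{ER} P. Erd\H{o}s, R. Rado. Combinatorial theorems on classifications of subsets of a given set. \emph{Proc. London Math. Soc.} (3) 2, 417--439 (1952).

\bibitem{FR} F. E. Fich, V. Ramachandran. Lower bounds for parallel computation on linked structures. \emph{Proc. SPAA}, 109--116 (1990).

\bibitem{FL} G. N. Frederickson, N. A. Lynch. Electing a leader in a synchronous ring. \emph{J. ACM} 34, 98--115 (1987).

\bibitem{GHL} M. G\"o\"os, J. Hirvonen, R. Levi, M. Medina, J. Suomela. Non-local probes do not help with graph problems. arXiv:1512.05411 (2015).

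\bibitem{Han} Y. Han. Uniform linked lists contraction. arXiv:2002.05034 (2020).

\bibitem{Linial} N. Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 193--201 (1992).

\bibitem{Marks} A. S. Marks. A determinacy approach to Borel combinatorics. \emph{J. Amer. Math. Soc.} 29, 579--600 (2016).

\bibitem{NS} N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity} 4, 301--313 (1994).

\bibitem{Stallings} J. R. Stallings. Topology of finite graphs. \emph{Invent. Math.} 71, 551--565 (1983).

\bibitem{Wyllie} J. C. Wyllie. The complexity of parallel computation. Tech. Rep. 79-387, Department of Computer Science, Cornell University (1979).

\end{thebibliography}
\end{document}
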